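# Projection Provably Creates No Traps in Zero-Sum Linear Quadratic Games, Unless It Excludes the Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

The nested-gradient methods of Zhang, Yang and Başar for zero-sum linear quadratic (LQ) games preserve stability by projecting the maximizer's gain onto a matrix ball $\Omega$. We ask whether this safeguard can trap them on the boundary of $\Omega$, and we find a sharp threshold. If $\Omega$ contains the equilibrium gain $L^*$, then $L^*$ is the only stationary point of the constrained problem. This holds although $\Omega$ is not closed under policy improvement, and although convex subsets of $\Omega$ containing $L^*$ can have spurious local maxima. Consequently, under their original assumptions, all three projected methods converge to the Nash equilibrium from every point of $\Omega$, at a globally linear rate. The same argument gives a gradient method whose total regret stays bounded when an adversary chooses the initial state of every episode. If instead $L^*$ lies outside $\Omega$, by any fixed margin however small, the constrained problem is NP-hard and can have exponentially many spurious local maxima.

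## 1 Introduction

Policy optimization improves a controller by running it, so the intermediate policies matter as well as the final one. In continuous control, one destabilizing iterate makes the cost and its gradient undefined. A common precaution is to choose a convex set of policies known to be safe and to project every update onto it. But the guarantees for policy gradient methods in LQ control rest on the optimality of points where the gradient vanishes (Fazel et al., 2018). A projected method can also stop where the gradient is nonzero and normal to the boundary.

Zero-sum LQ games present this issue in a clean form. Zhang, Yang and Başar (2019), cited below as ZYB, let the minimizer best-respond and project the maximizer's gain onto
$$\Omega=\{L:\ Q-L^\top R^vL\succeq\zeta I\},$$
which they assume contains the equilibrium gain $L^*$. They prove that the gradient mappings vanish at a sublinear rate, and that convergence is linear near $L^*$. As they point out, the first result yields the Nash equilibrium (NE) provided the projection is inactive at the accumulation point.

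What, then, does the objective look like on the boundary of $\Omega$? We show that its behavior there is governed by the hyperbolic geometry of the matrix ball. When $L^*\in\Omega$, an explicit quadratic vector field points into $\Omega$ and increases the objective for all initial states at once. When $L^*\notin\Omega$, the constrained problem can encode maximum clique.

**Related Work.** Later work on LQ games has avoided the projection. Bu et al. (2019) and Zhang et al. (2021) analyze projection-free natural gradient and Newton-type updates. Cui et al. (2024) treat dual-loop policy iteration, Wu et al. (2025) give last-iterate guarantees for finite horizons, and Lee (2026) studies a single-loop method with a value update. Pai et al. (2026) show that stationary points in the open feasible set of mixed $\mathcal H_2/\mathcal H_\infty$ control are optimal. These results do not need $L^*\in\Omega$, but they also do not address stationary points on the boundary of a constraint set. The standard tool for that purpose is closure under policy improvement (Bhandari and Russo, 2024), which fails for $\Omega$ (Example 7.1).

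The closest idea to ours is the use of positive realness to prove convergence of parameter updates. It is classical in adaptive control (Ljung, 1977). Bazanella et al. (2008) apply it to $\mathcal H_2$ controller tuning, and Hardt et al. (2018) to projected gradient descent for system identification. In these two works, a phase condition on scalar transfer functions makes the straight line to the optimum an improving direction. Here the straight line can fail (Example 7.2). We correct it by a matrix multiplier, and derive the required positivity from the Riccati equation of the game.

The geometry of the matrix ball is classical (Hua, 1963), and the passage from gradient domination to a linear rate follows the pattern of Karimi et al. (2016). Blondel and Tsitsiklis (1997) prove that stabilization with entrywise bounds on the gain is NP-hard. In our hard instances every admissible gain is stabilizing.

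**Contribution.** i) For $L^*\in\Omega$, we rule out spurious stationary points on $\Omega$. For interior $L^*$ we prove gradient domination with a constant independent of the initial state distribution. ii) We deduce unconditional, globally linear convergence of the three methods of ZYB. iii) We give a gradient update with bounded regret for arbitrary sequences of initial states. iv) We show that the hypothesis $L^*\in\Omega$ cannot be relaxed by any fixed margin. The landscape result also extends to the linear quadratic regulator (LQR) on any matrix ball certified by the small-gain theorem.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_M^2=x^\top Mx$, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Coordinate vectors are denoted by $e_i$. A square matrix is *stable* if its spectral radius is less than one.

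## 2 Background

The state $x_t\in\mathbb R^d$ evolves as $x_{t+1}=Ax_t+Bu_t+Cv_t$. The input $u_t\in\mathbb R^{m_1}$ minimizes, and $v_t\in\mathbb R^{m_2}$ maximizes,
$$\mathbb E\sum_{t\ge0}\big(\|x_t\|_Q^2+\|u_t\|_{R^u}^2-\|v_t\|_{R^v}^2\big),\qquad Q,R^u,R^v\succ0 .$$
We abbreviate $R=R^v$ and put $\Sigma_0=\mathbb E\,x_0x_0^\top\ne0$. Given $P^*\succ0$, define
$$S=B(R^u)^{-1}B^\top,\quad U=R^u+B^\top P^*B,\quad \hat P=\big((P^*)^{-1}+S\big)^{-1},\quad W=R-C^\top\hat PC .$$
After the minimizer's block is eliminated, the generalized algebraic Riccati equation and its gains read
$$P^*=Q+A^\top\hat PA+L^{*\top}WL^*,\qquad WL^*=-C^\top\hat PA,\qquad K^*=U^{-1}B^\top P^*(A-CL^*).\tag{2.1}$$

**Assumption 2.1.** Equation (2.1) has a solution $P^*\succ0$ such that $R-C^\top P^*C\succ0$ and $A-BK^*-CL^*$ is stable.

This is the standard solvability condition (Başar and Bernhard, 2008), and we impose it on every game below. It gives $0\prec W\preceq R$. The value of the game is $\mathcal C^*=\operatorname{tr}(P^*\Sigma_0)$. If also $Q-L^{*\top}RL^*\succ0$, then $u=-K^*x$, $v=-L^*x$ is the NE (ZYB, §2).

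Fix $0<\zeta<\lambda_{\min}(Q)$, and let
$$\bar Q=Q-\zeta I,\qquad \Omega=\{L:L^\top RL\preceq\bar Q\},\qquad\underline\Omega=\{L:L^\top RL\prec Q\}.$$
The set $\Omega$ is convex and compact, and it lies in the open set $\underline\Omega$. ZYB take $\zeta<\lambda_{\min}(Q-L^{*\top}RL^*)$, which says that $L^*$ is interior to $\Omega$.

Against $v=-Lx$ the minimizer faces an LQR problem. The following facts are from ZYB. Appendix A.1 confirms that they need no condition on the position of $L^*$.

**Lemma 2.2 (Inner Problem).** For $L\in\underline\Omega$, the inner problem has a stabilizing optimal gain $K(L)$. Its value matrix $P_L$ is smooth in $L$ and satisfies $0\prec P_L\preceq P^*$. Put
$$A_L=A-BK(L)-CL,\qquad F_L=-RL-C^\top P_LA_L,\qquad \Sigma_L=\sum_{t\ge0}A_L^t\Sigma_0(A_L^\top)^t .$$
Then $R^uK(L)=B^\top P_LA_L$, and the objective $\tilde{\mathcal C}(L)=\operatorname{tr}(P_L\Sigma_0)$ has gradient $\nabla\tilde{\mathcal C}(L)=2F_L\Sigma_L$.

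## 3 Landscape on the Projection Set

Call $L\in\Omega$ *stationary* if $\langle\nabla\tilde{\mathcal C}(L),L'-L\rangle\le0$ for all $L'\in\Omega$. We measure suboptimality by
$$\delta(L)=\mathcal C^*-\tilde{\mathcal C}(L),\qquad \mathcal E(L)=\operatorname{tr}\big[W(L^*-L)\Sigma_L(L^*-L)^\top\big].$$
Lemma 6.2 shows that $0\le\delta\le\mathcal E$. Our ascent direction and its associated constant are
$$\Delta(L)=\big(R^{-1}-L\bar Q^{-1}L^{*\top}\big)W(L^*-L),\qquad \kappa=\lambda_{\min}\Big(W^{1/2}\big(R^{-1}-L^*\bar Q^{-1}L^{*\top}\big)W^{1/2}\Big).$$
We have $\kappa\ge0$ exactly when $L^*\in\Omega$, and $\kappa>0$ exactly when $L^*$ is interior to $\Omega$.

To motivate $\Delta$, note that linear maps of $(x,v)$ preserving $\|x\|_{\bar Q}^2-\|v\|_R^2$ act on $\Omega$ by Möbius transformations. An interior $L^*$ can be moved to the center by such a map, and $\Delta$ then becomes a linear contraction. The proofs do not use this interpretation.

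**Theorem 3.1 (Feasible Ascent Direction).** Suppose $L^*\in\Omega$. For every $L\in\Omega$ and every nonzero $\Sigma_0\succeq0$:

i) $L+s\Delta(L)\in\Omega$ for all $s\in[0,1/2]$;

ii) $\big\langle\nabla\tilde{\mathcal C}(L),\Delta(L)\big\rangle\ge\kappa\,\mathcal E(L)+\delta(L)^2/\mathcal C^*$.

**Corollary 3.2 (No Traps).** Suppose $L^*\in\Omega$. Every stationary point attains the value $\mathcal C^*$. If $\Sigma_0\succ0$, then $L^*$ is the only stationary point. Moreover, for all $L\in\Omega$,
$$\kappa\,\delta(L)\le2\max_{L'\in\Omega}\langle\nabla\tilde{\mathcal C}(L),L'-L\rangle .$$

Unlike the usual gradient domination inequality, this one contains no ratio of state covariances. The picture changes as soon as $L^*$ leaves $\Omega$.

**Theorem 3.3 (Hardness Outside the Ball).** Fix rationals $0<r<1$ and $\theta>r$. Consider games with $B=0$, $m_2=2$, $Q=I$, $R=I$, $\Sigma_0\succ0$ and $\zeta=1-r^2$, so that $\Omega=\{L:\|L\|\le r\}$, and with $\|L^*\|=\theta$.

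i) Computing $\max_\Omega\tilde{\mathcal C}$ within additive error $1$ is NP-hard. This remains so when all numerators and denominators in the data are bounded by a polynomial in $d$.

ii) For each $n\ge2$ there is such a game, of dimension polynomial in $n$, in which $\tilde{\mathcal C}$ has at least $2^n$ local maximizers on $\Omega$ that are not global.

The ratio $\theta/r$ may be arbitrarily close to one. The case $\theta\ge1$ covers games violating the condition $Q-L^{*\top}RL^*\succ0$. The case $\theta<1$ covers games that satisfy it, but for which $\zeta$ was chosen too large.

The proof of Theorem 3.1 uses only a dissipation inequality and two gradient identities, so it also applies to one player.

**Proposition 3.4 (Safe Sets for LQR).** Consider the LQR problem with data $A,B$ and $Q,R^u,\Sigma_0\succ0$. Let
$$\mathcal K=\{K:(K-K_c)^\top R_c(K-K_c)\preceq Q_c\},\qquad Q_c,R_c\succ0 .$$
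Suppose some $X\succ0$ satisfies the small-gain certificate
$$\|(A-BK_c)x+Bv\|_X^2+\|x\|_{Q_c}^2<\|x\|_X^2+\|v\|_{R_c}^2\qquad\text{for all }(x,v)\ne0 .$$
If $\mathcal K$ contains the optimal gain, then that gain is the only stationary point for minimizing the LQR cost over $\mathcal K$.

## 4 Policy Optimization Algorithms

As in ZYB, the inner problem is solved exactly at each outer iteration. For $\Sigma_0\succ0$, their three projected updates have the common form
$$L_{k+1}=\arg\max_{L\in\Omega}\Big\{\langle\nabla\tilde{\mathcal C}(L_k),L-L_k\rangle-\frac1{2\eta}\|L-L_k\|_{(L_k)}^2\Big\}.\tag{4.1}$$
The table gives the norms, together with two constants used in §5. Here $W_L=R-C^\top(P_L^{-1}+S)^{-1}C$, $\mu=\lambda_{\min}(\Sigma_0)$, $\nu=\lambda_{\min}(W)$ and $\lambda=\lambda_{\min}(R)$.

| Projected method | $\Vert Y\Vert_{(L)}^2$ | $\alpha$ | $\Gamma$ |
|---|---|---|---|
| Nested-gradient | $\operatorname{tr}(YY^\top)$ | $1$ | $4/(\mu\lambda)$ |
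| Natural nested-gradient | $\operatorname{tr}(Y\Sigma_LY^\top)$ | $\mu$ | $4/\lambda$ |
| Gauss–Newton nested-gradient | $\operatorname{tr}(W_LY\Sigma_LY^\top)$ | $\mu\nu$ | $4$ |

Since $\Delta$ does not depend on $\Sigma_0$, one can hope for a method that tolerates a different initial distribution at every step. Let episode $k$ start from an arbitrary state $x^{(k)}$. The maximizer observes only the gradient $G_k$ of $L\mapsto x^{(k)\top}P_Lx^{(k)}$ at $L_k$. With $M_k=\bar Q-L_k^\top RL_k$, we propose the following update.

**Hyperbolic Nested-Gradient:**
$$L_{k+1}=\big(L_k+\eta R^{-1}G_kM_k\big)\big(I+\eta\bar Q^{-1}L_k^\top G_kM_k\big)^{-1}.\tag{4.2}$$

To first order the step is $\eta(R^{-1}-L_k\bar Q^{-1}L_k^\top)G_kM_k$, a gradient step in the invariant metric of the matrix ball. It requires no projection and no inversion of a state covariance.

## 5 Convergence Results

By Lemma 2.2 and compactness, $\nabla\tilde{\mathcal C}$ has a Lipschitz constant $\beta>0$ on $\Omega$ in the Frobenius norm.

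**Theorem 5.1 (Globally Linear Convergence).** Suppose $\Sigma_0\succ0$ and $L^*\in\Omega$. Run any of the three methods (4.1) from any $L_0\in\Omega$, with $0<\eta\le\alpha/\beta$. Then $(K(L_k),L_k)\to(K^*,L^*)$, and
$$\mu\nu\|L_k-L^*\|_F^2\le\delta(L_k)\le\Big(1-\min\Big\{\frac\kappa4,\frac{\eta\kappa^2}{2\Gamma}\Big\}\Big)^k\delta(L_0).$$

Under the assumptions of ZYB we have $\kappa>0$. The linear rate therefore holds from the first iteration, however often the projection is active.

For the update (4.2), put $\vartheta=\zeta/\|Q\|$ and define, on the interior of $\Omega$,
$$\Phi(L)=\operatorname{tr}\big[W(L^*-L)(\bar Q-L^\top RL)^{-1}(L^*-L)^\top\big].$$

**Theorem 5.2 (Bounded Regret for Arbitrary Initial States).** Suppose $L^*$ and $L_0$ are interior to $\Omega$. Let $x^{(0)},x^{(1)},\dots$ be any states, possibly chosen adaptively, with $\|x^{(k)}\|_{P^*}^2\le V$. If
$$0<\eta\le\frac{\kappa\vartheta^3}{64V(\Phi(L_0)+4)},$$
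then the iterates (4.2) are well defined and interior to $\Omega$, and
$$\sum_{k\ge0}x^{(k)\top}(P^*-P_{L_k})\,x^{(k)}\le\frac{\Phi(L_0)}{\eta\kappa}.$$
In particular, $L_0=0$ and $\eta=\kappa\vartheta^3/(64V(m_2+4))$ give total regret at most $64Vm_2(m_2+4)/(\kappa^2\vartheta^3)$.

Every term of the sum is nonnegative. The bound has no explicit dependence on the state dimension, and it needs no excitation condition on the initial states.

## 6 Proofs of Main Results

For a given $L\in\underline\Omega$, write
$$D=P^*-P_L,\qquad E=L^*-L,\qquad Z=WE,\qquad F=F_L .$$
Also let $J=(I+SP^*)^{-1}$, $\hat A=JA$ and $\hat C=JC$. The matrix inversion lemma gives
$$J^\top P^*=\hat P,\qquad J^\top=I-\hat PS,\qquad JS=BU^{-1}B^\top.\tag{6.1}$$

### 6.1 Auxiliary Lemmas

**Lemma 6.1 (Dissipation).** For any $x,v$, the input $u=-U^{-1}B^\top P^*(Ax+Cv)$ leads to the next state $\hat Ax+\hat Cv$, and
$$\|\hat Ax+\hat Cv\|_{P^*}^2+\|x\|_Q^2+\|u\|_{R^u}^2-\|v\|_R^2=\|x\|_{P^*}^2-\|v+L^*x\|_W^2 .$$

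*Proof.* Put $\xi=Ax+Cv$. The given $u$ minimizes $\|u\|_{R^u}^2+\|\xi+Bu\|_{P^*}^2$. The minimum is $\|\xi\|_{\hat P}^2$, and $\xi+Bu=J\xi$. So the left side equals
$$x^\top(Q+A^\top\hat PA)x+2v^\top C^\top\hat PAx-\|v\|_W^2 .$$
By (2.1), this is the right side. ∎

**Lemma 6.2 (Gradient Identities).** For $L\in\underline\Omega$,
$$\hat C^\top DA_L=F-Z,\qquad \hat A^\top DA_L=D+L^\top F-L^{*\top}Z.\tag{6.2}$$
Moreover $E^\top WE\preceq D$ and $\delta(L)\le\mathcal E(L)$. If $B=0$, then $\delta(L)=\mathcal E(L)$.

*Proof.* The relation $R^uK(L)=B^\top P_LA_L$ and the Lyapunov equation for $P_L$ give
$$(I+SP_L)A_L=A-CL,\qquad P_L=Q+A^\top P_LA_L+L^\top F .$$
By (6.1) and the first of these,
$$J^\top DA_L=\hat P(I+SP_L)A_L-P_LA_L=\hat P(A-CL)-P_LA_L .$$
Multiply on the left by $C^\top$, and then by $A^\top$, and use (2.1):
$$\hat C^\top DA_L=-WL^*-(R-W)L+(F+RL),$$
$$\hat A^\top DA_L=(P^*-Q-L^{*\top}WL^*)+L^{*\top}WL-(P_L-Q-L^\top F).$$
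These simplify to (6.2).

From (6.2), $(\hat A-\hat CL)^\top DA_L=D-E^\top WE$. Also
$$\hat A-\hat CL=J(I+SP_L)A_L=(I-BU^{-1}B^\top D)A_L .$$
Hence
$$D=E^\top WE+A_L^\top\big(D-DBU^{-1}B^\top D\big)A_L.\tag{6.3}$$
Since $D\succeq0$ and $B^\top DB\preceq U$, we have $0\preceq DBU^{-1}B^\top D\preceq D$. Therefore
$$E^\top WE\preceq D\preceq E^\top WE+A_L^\top DA_L,$$
with equality on the right if $B=0$. Take the trace of the right inequality against $\Sigma_L$ and use $\Sigma_L-A_L\Sigma_LA_L^\top=\Sigma_0$. This gives $\delta\le\mathcal E$. ∎

**Normalized coordinates.** The substitution $x\mapsto\bar Q^{1/2}x$, $v\mapsto R^{1/2}v$ sends $L$ to $R^{1/2}L\bar Q^{-1/2}$, and transforms $\Delta$ in the same way. It preserves $\tilde{\mathcal C},\delta,\mathcal E,\kappa,\Phi$ and the form of the update (4.2). Since $\bar Q\preceq(1-\vartheta)Q$, the new coordinates satisfy
$$R=I,\quad \bar Q=I,\quad Q\succeq(1-\vartheta)^{-1}I,\quad W\preceq I,\quad\Omega=\{L:\|L\|\le1\}.$$
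In them, $\Delta=NZ$ with $N=I-LL^{*\top}$.

The next two lemmas are statements about matrices. We formulate them so that they can be reused for Proposition 3.4.

**Lemma 6.3 (Three-Term Inequality).** Suppose $X\succ0$ and $\vartheta\in[0,1)$ satisfy
$$\|\hat Ax+\hat Cv\|_X^2+(1-\vartheta)^{-1}\|x\|^2\le\|x\|_X^2+\|v\|^2\qquad\text{for all }x,v.\tag{6.4}$$
Suppose (6.2) holds, with $D$ symmetric and $A_L$ stable. Let $\Sigma=\Sigma_0+A_L\Sigma A_L^\top$ with $\Sigma_0\succeq0$, and write $|Y|^2=\operatorname{tr}(Y\Sigma Y^\top)$. Then
$$|F-Z|^2+\operatorname{tr}(DX^{-1}D\Sigma_0)\le(1-\vartheta)\,|L^\top F-L^{*\top}Z|^2,\tag{6.5}$$
$$\langle2F\Sigma,NZ\rangle\ge\big(|F|^2-|L^\top F|^2\big)+\big(|Z|^2-|L^{*\top}Z|^2\big)+\operatorname{tr}(DX^{-1}D\Sigma_0).\tag{6.6}$$

*Proof.* Fix $x$, and put $p=Dx$, $p^+=DA_Lx$ and $\xi=X^{-1}p$. By (6.2),
$$v:=(F-Z)x=\hat C^\top p^+,\qquad w:=(L^\top F-L^{*\top}Z)x=\hat A^\top p^+-p .$$
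Young's inequality, followed by (6.4) at $(\xi,v)$, gives
$$\begin{aligned}\|p\|_{X^{-1}}^2+\|v\|^2&=\langle p^+,\hat A\xi+\hat Cv\rangle-\langle w,\xi\rangle\\&\le\tfrac12\big(\|p^+\|_{X^{-1}}^2+(1-\vartheta)\|w\|^2\big)+\tfrac12\big(\|p\|_{X^{-1}}^2+\|v\|^2\big).\end{aligned}$$
Thus $\|v\|^2+\|p\|_{X^{-1}}^2-\|p^+\|_{X^{-1}}^2\le(1-\vartheta)\|w\|^2$. This is an inequality between quadratic forms in $x$, and its trace against $\Sigma$ is (6.5).

Expanding squares shows that
$$\langle2F\Sigma,NZ\rangle=\big(|F|^2-|L^\top F|^2\big)+\big(|Z|^2-|L^{*\top}Z|^2\big)+\big(|L^\top F-L^{*\top}Z|^2-|F-Z|^2\big).$$
Applying (6.5) to the last bracket gives (6.6). ∎

The three brackets are nonnegative for three separate reasons: $L\in\Omega$, $L^*\in\Omega$, and solvability of the game.

**Lemma 6.4 (Feasibility).** If $\|L\|\le1$, $\|L^*\|\le1$ and $0\prec W\preceq I$, then $\|L+sNWE\|\le1$ for $s\in[0,1/2]$.

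*Proof.* Fix $x$, and let $z=WEx$ and $v=Lx+sNz$. Then $v-sz=L(x-sL^{*\top}z)$, so $\|v-sz\|^2\le\|x-sL^{*\top}z\|^2$. Expanding,
$$\|x\|^2-\|v\|^2\ge2s\langle z,L^*x-v\rangle+s^2\big(\|z\|^2-\|L^{*\top}z\|^2\big)\ge2s\langle z,Ex\rangle-2s^2\langle z,Nz\rangle .$$
Here $\langle z,Ex\rangle=z^\top W^{-1}z\ge\|z\|^2$ and $\|N\|\le2$. So the right side is at least $2s(1-2s)\|z\|^2\ge0$. ∎

### 6.2 Proof of Theorem 3.1 and Corollary 3.2

Use normalized coordinates. Part i) is Lemma 6.4.

By Lemma 6.1, condition (6.4) holds with $X=P^*$. The left side of (6.6) is then $\langle\nabla\tilde{\mathcal C},\Delta\rangle$. On the right, the first term is nonnegative because $\|L\|\le1$. The second equals
$$\operatorname{tr}\big[\Sigma_LE^\top W(I-L^*L^{*\top})WE\big]\ge\kappa\,\mathcal E .$$
For the third, the Cauchy–Schwarz inequality gives
$$(\operatorname{tr}D\Sigma_0)^2\le\operatorname{tr}\big(D(P^*)^{-1}D\Sigma_0\big)\operatorname{tr}(P^*\Sigma_0).$$
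This proves ii).

For the corollary, take $L'=L+\Delta/2\in\Omega$. This gives the displayed inequality, and shows that $\delta=0$ at every stationary point. If $\Sigma_0\succ0$, Lemma 6.2 gives, in the original coordinates,
$$\mu\nu\|L-L^*\|_F^2\le\delta(L),\tag{6.7}$$
so such a point equals $L^*$. Conversely, $\delta(L^*)\le\mathcal E(L^*)=0$ for every $\Sigma_0$. Hence $L^*$ is a global maximizer, with $P_{L^*}=P^*$ and $K(L^*)=K^*$. ∎

### 6.3 Proof of Theorem 5.1

Since $0\prec P_L\preceq P^*$, we have $W\preceq W_L\preceq R$. Also $\Sigma_L\succeq\mu I$. So $\|Y\|_{(L)}^2\ge\alpha\|Y\|_F^2$ in all three cases.

In normalized coordinates $\|NW^{1/2}\|\le2$. In the original coordinates this yields $\operatorname{tr}(R\Delta\Sigma_L\Delta^\top)\le4\mathcal E$. So $\|\Delta(L)\|_{(L)}^2\le\Gamma\mathcal E(L)$ in all three cases.

Write $L=L_k$ and $L^+=L_{k+1}$. Smoothness and $\eta\le\alpha/\beta$ give
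$$\delta(L)-\delta(L^+)\ge\langle\nabla\tilde{\mathcal C}(L),L^+-L\rangle-\frac1{2\eta}\|L^+-L\|_{(L)}^2 .$$
The point $L^+$ maximizes the right side over $\Omega$. Comparing it with $L+s\Delta(L)$ and using Theorem 3.1,
$$\delta(L)-\delta(L^+)\ge\Big(s\kappa-\frac{s^2\Gamma}{2\eta}\Big)\mathcal E(L)+\frac{s\,\delta(L)^2}{\mathcal C^*}\qquad\text{for all }s\in[0,\tfrac12].\tag{6.8}$$
For $s=\min\{1/2,\eta\kappa/\Gamma\}$, the right side is at least $s\kappa\mathcal E(L)/2\ge s\kappa\delta(L)/2$. With (6.7), this proves the rate.

It remains to prove convergence when $\kappa=0$. The sequence $\delta(L_k)$ is nonincreasing, and $\mathcal E$ is bounded on $\Omega$. If the limit were positive, (6.8) with a small fixed $s$ would give a fixed decrease at every step, which is impossible. Hence $L_k\to L^*$ by (6.7), and $K(L_k)\to K^*$ by continuity. ∎

### 6.4 Proof of Theorem 5.2

Use normalized coordinates. Assume inductively that $L=L_k$ is interior and that $\Phi:=\Phi(L)\le\Phi(L_0)$. If $x^{(k)}=0$, nothing changes. Otherwise take $\Sigma_0=x^{(k)}x^{(k)\top}$, so that $G=G_k=2F\Sigma_L$. Let $M=I-L^\top L$ and $\gamma=\eta^2\|G\|_F^2$.

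**Size of the gradient.** By (6.5), $|F|-|Z|\le\sqrt{1-\vartheta}\,(|F|+|Z|)$, and so $|F|\le4|Z|/\vartheta$. Also $|Z|^2\le\mathcal E$, because $W\preceq I$. Since $Q-L^\top L\succeq\vartheta I$, we have $\vartheta\operatorname{tr}\Sigma_L\le\tilde{\mathcal C}(L)\le V$. Therefore
$$\|G\|_F^2\le4\operatorname{tr}(\Sigma_L)\,|F|^2\le64V\vartheta^{-3}\mathcal E .$$
The stepsize bound, Theorem 3.1, and $\|\Delta\|_F\le2\|W^{1/2}E\|_F\le2\sqrt\Phi$ now give
$$\gamma(\Phi+4)\le\eta\kappa\mathcal E\le\eta\langle G,\Delta\rangle\le2\sqrt{\gamma\Phi}.\tag{6.9}$$
It follows that $\sqrt\gamma\le2\sqrt\Phi/(\Phi+4)\le1/2$.

**One step.** The matrix $\Theta=I+\eta L^\top GM$ is therefore invertible, and $L^+=L_{k+1}$ satisfies $L^+\Theta=L+\eta GM$. Direct expansion gives
$$\Theta^\top(I-L^{+\top}L^+)\Theta=M-\eta^2MG^\top(I-LL^\top)GM\succeq(1-\gamma)M,$$
$$(L^*-L^+)\Theta=E-\eta N^\top GM .$$
The first relation shows that $L^+$ is interior. Together, the two give
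$$\begin{aligned}(1-\gamma)\Phi(L^+)&\le\operatorname{tr}\big[W(E-\eta N^\top GM)M^{-1}(E-\eta N^\top GM)^\top\big]\\&=\Phi-2\eta\langle G,\Delta\rangle+\eta^2\operatorname{tr}(WN^\top GMG^\top N)\\&\le\Phi-2\eta\kappa\mathcal E+4\gamma .\end{aligned}$$
By (6.9), the last line is at most $(1-\gamma)\Phi-\eta\kappa\mathcal E$. Since $\mathcal E\ge\delta$,
$$\Phi(L_{k+1})\le\Phi(L_k)-\eta\kappa\,x^{(k)\top}(P^*-P_{L_k})x^{(k)} .$$
This closes the induction, and summing over $k$ proves the regret bound. Finally, $\Phi(0)=\operatorname{tr}(WL^*L^{*\top})\le m_2$. ∎

### 6.5 Proof of Theorem 3.3

Take a graph on $\{1,\dots,n\}$ with edge set $\mathcal F$ and clique number $\omega$. The theorem of Motzkin and Straus (1965) states that
$$f(w)=\sum_{\{i,k\}\in\mathcal F}w_i^2w_k^2\qquad\text{satisfies}\qquad\max_{\|w\|\le1}f(w)=\frac12\Big(1-\frac1\omega\Big).$$
We construct a game in which two large effects of the second input cancel when the first input plays its equilibrium gain $\theta$. The constraint limits that gain to $r$, and the uncancelled remainder encodes $f$.

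**Step 1: The game.** Let $q=5n^4$, and define delays
$$j_i=q^4+q^3i^4+q^2i^3+qi^2+i,\qquad1\le i\le n .$$
Consider a sum of at most four delays, with repetition allowed. Its base-$q$ digits are the number of terms and the first four power sums of their indices. By Newton's identities, these determine the multiset of indices. Put $T=4j_n$ and $\mathcal T=\{2j_i+2j_k:\{i,k\}\in\mathcal F\}$.

Let $\varepsilon\le1/(2T)$ be the reciprocal of an integer, to be chosen later. Throughout, $O(\cdot)$ hides factors polynomial in $n$ and independent of $\varepsilon$ and $L$. Set $c_j=\varepsilon$ if $j$ is one of the delays, and $c_j=\varepsilon^5$ for all other $j\le T$. Let $\Lambda=\varepsilon^{-10}$ and $\chi=1+3\theta^2$.

The state is $x=(y,h,a,a',b)\in\mathbb R^T\times\mathbb R^T\times\mathbb R^3$, and the maximizer's input is $v=(v_1,v_2)$. We take $B=0$, $R^u=1$, and dynamics
$$y_1^+=c_1v_2,\qquad y_{j+1}^+=\frac{c_{j+1}}{c_j}y_j,\qquad h_j^+=h_{j+1}\quad(j<T),\qquad h_T^+=0,$$
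$$a^+=\Lambda h_1-\varepsilon v_2,\qquad a'^+=\chi\Lambda h_1+\varepsilon v_2,\qquad b^+=\tfrac12v_1-\tfrac32\theta a .$$
Let $P^*$ be diagonal, with entry $c_j^{-2}\sum_{k=j}^Tc_k^2$ at $y_j$, entry $j+(\chi+\chi^2)\Lambda^2$ at $h_j$, and entries $\chi,1,1$ at $a,a',b$. On expansion, the terms in $h_1v_2$ cancel, and
$$\|x\|^2-\|v\|^2+\|x^+\|_{P^*}^2=\|x\|_{P^*}^2-\tfrac34(v_1+\theta a)^2-W_2v_2^2 .$$
Here $W_2=1-\sum_jc_j^2-(1+\chi)\varepsilon^2$, which is at least $1/2$ for small $\varepsilon$. So (2.1) holds with $W=\operatorname{diag}(3/4,W_2)$ and $L^*=\theta e_1e_a^\top$. The matrix $A-CL^*$ is nilpotent. Thus Assumption 2.1 holds, and $\|L^*\|=\theta$.

For $L\in\Omega$, write $D_L=P^*-P_L$ and define $w(L)$ by $w_i(L)=L_{2,y_{j_i}}/r$, so that $\|w(L)\|\le1$. Call $L\in\Omega$ *pinned* if its first row is $re_a^\top$ and its second row vanishes at $a,a',b$. Every point of the unit ball is $w(L)$ for some pinned $L$.

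**Step 2: Pinned gains.** Start at time $t=1$ from the state $\bar x$ with $y=c_1e_1$, $h_j=\varepsilon^5\mathbf 1\{j\in\mathcal T\}$, and $a=a'=b=0$. Let $L$ be pinned, with second row $(\ell^\top,\ell'^\top,0,0,0)$.

Put $\xi_t=v_2(t)$ for $t\ge1$, $\xi_0=1$, and $\xi_t=0$ for $t<0$. Then $y_j(t)=c_j\xi_{t-j}$, so
$$\xi_t=-\sum_jc_j\ell_j\xi_{t-j}-\ell'^\top h(t)\qquad(t\ge1).$$
Passing to generating functions,
$$\sum_{t\ge0}\xi_tz^t=\frac{1-\sum_{t=1}^T\ell'^\top h(t)z^t}{1+\sum_jc_j\ell_jz^j}=\sum_{k=0}^4\Big(-\varepsilon r\sum_iw_i(L)z^{j_i}\Big)^k+O(\varepsilon^5).$$
The error is measured in the $\ell^1$ norm of the coefficients, which is submultiplicative. The expansion is valid because $\sum_j|c_j\ell_j|\le T\varepsilon\le1/2$.

By the choice of delays, the coefficient of $z^{2j_i+2j_k}$ for $i\ne k$ is $6\varepsilon^4r^4w_i^2w_k^2+O(\varepsilon^5)$. Hence
$$\sum_{t\in\mathcal T}\xi_t=6\varepsilon^4r^4f(w(L))+O(\varepsilon^5),\qquad\sum_{t\ge1}\xi_t^2=O(\varepsilon^2).$$
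Also $a(t+1)=\varepsilon^{-5}\mathbf 1\{t\in\mathcal T\}-\varepsilon\xi_t$. Lemma 6.2 with $B=0$ now gives
$$\bar x^\top D_L\bar x=\sum_{t\ge1}\Big[\tfrac34(\theta-r)^2a(t)^2+W_2\xi_t^2\Big]=\tfrac34(\theta-r)^2\varepsilon^{-10}|\mathcal F|-\rho f(w(L))+O(\varepsilon),\tag{6.10}$$
where $\rho=9r^4(\theta-r)^2>0$.

**Step 3: Forcing the gain to be nearly pinned.** Given $L\in\Omega$, form $\bar L$ by replacing the first row with $re_a^\top$ and zeroing the second row at $a,a',b$. The rows of $\bar L$ are orthogonal and have norm at most $r$. So $\bar L$ is pinned, and $w(\bar L)=w(L)$. Define
$$\Pi(L)=e_a^\top D_Le_a+e_{a'}^\top D_Le_{a'}+e_b^\top D_Le_b-\tfrac34(\theta-r)^2 .$$
Under a pinned gain, $e_a$ moves to a multiple of $e_b$, while $e_{a'}$ and $e_b$ move to zero. Therefore $\Pi$ vanishes at pinned gains.

For general $L\in\Omega$, the bound $D_L\succeq E^\top WE$ gives
$$\Pi(L)\ge\tfrac32(\theta-r)(r-L_{1,a})+\tfrac12\big(L_{2,a}^2+L_{2,a'}^2+L_{2,b}^2\big).$$
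The squared distance from the first row of $L$ to $re_a^\top$ is at most $2r(r-L_{1,a})$. Hence
$$\Pi(L)\ge c_0\|L-\bar L\|_F^2,\qquad c_0=\min\Big\{\frac12,\frac{3(\theta-r)}{4r}\Big\}.$$

We also need a Lipschitz bound. For the initial covariance $\bar x\bar x^\top$ we have $\zeta\operatorname{tr}\Sigma_L\le\|\bar x\|_{P^*}^2$. So by Lemma 2.2, the gradient of $L\mapsto\bar x^\top D_L\bar x$ has Frobenius norm at most
$$2\big(1+\|C\|\|P^*\|(\|A\|+\|C\|)\big)\|\bar x\|_{P^*}^2/\zeta$$
on $\Omega$. Let $H$ be an integer upper bound for this number that is polynomial in $n$ and $1/\varepsilon$, and put $\sigma=H^2/\varepsilon$. With $\tau=\|L-\bar L\|_F$,
$$\bar x^\top D_L\bar x+\sigma\Pi(L)\ge\bar x^\top D_{\bar L}\bar x-H\tau+\sigma c_0\tau^2\ge\bar x^\top D_{\bar L}\bar x-\frac{\varepsilon}{4c_0}.\tag{6.11}$$

Now choose
$$\Sigma_0=\bar x\bar x^\top+\sigma\big(e_ae_a^\top+e_{a'}e_{a'}^\top+e_be_b^\top\big)+\frac{\varepsilon}{\lceil\operatorname{tr}P^*\rceil}I\succ0 .$$
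Since $0\preceq D_L\preceq P^*$, the last term contributes at most $\varepsilon$ to $\delta(L)$. Put $\mathcal C_0=\mathcal C^*-\frac34(\theta-r)^2(\varepsilon^{-10}|\mathcal F|+\sigma)$. Then (6.10) and (6.11) yield
$$\begin{aligned}\tilde{\mathcal C}(L)&\le\mathcal C_0+\rho f(w(L))+O(\varepsilon)&&\text{for all }L\in\Omega,\\ \tilde{\mathcal C}(L)&\ge\mathcal C_0+\rho f(w(L))-O(\varepsilon)&&\text{for pinned }L.\end{aligned}\tag{6.12}$$

**Step 4: Conclusion.** By (6.12),
$$\max_\Omega\tilde{\mathcal C}=\mathcal C_0+\frac\rho2\Big(1-\frac1\omega\Big)+O(\varepsilon).$$
The possible values of the middle term are at least $\rho/(2n^2)$ apart. Choose $1/\varepsilon$ polynomial in $n$ so that the error is at most $\rho/(8n^2)$, and then multiply $\Sigma_0$ by $\lceil16n^2/\rho\rceil$. An estimate of the maximum within $1$ now determines $\omega$. The data and $\mathcal C_0$ are computable in polynomial time, and the data have polynomially bounded numerators and denominators. This proves i).

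For ii), apply the construction to the disjoint union of cliques of sizes $n$ and $n+1$. If $m$ is the squared norm of the part of $w$ on the smaller clique, then
$$f(w)\le\tfrac12\big(1-\tfrac1n\big)m^2+\tfrac12(1-m)^2 .$$
For $m<1$ close to $1$, the right side is less than $\frac12(1-\frac1n)$. For $m=1$, that value is attained only if $w_i^2=1/n$ throughout the smaller clique. So the $2^n$ points $w^0=n^{-1/2}(\pm1,\dots,\pm1,0,\dots,0)$ are strict local maximizers of $f$ on the unit ball, and none is global.

Choose $\varrho>0$ so that the closed balls of radius $\varrho$ about these points are disjoint, and each $w^0$ uniquely maximizes $f$ on the intersection of its ball with the unit ball. For small $\varepsilon$, (6.12) shows that any maximizer of $\tilde{\mathcal C}$ over the compact set $\{L\in\Omega:\|w(L)-w^0\|\le\varrho\}$ satisfies $\|w(L)-w^0\|<\varrho$. It is therefore a local maximizer on $\Omega$. By (6.12) again, it is not global. ∎

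## 7 Examples

One small game shows that Corollary 3.2 follows neither from closure under policy improvement nor from convexity of $\Omega$. Take $d=3$, $m_2=2$, $B=0$, $Q=I$, $R=I$, $\zeta=1/4$ and $c=0.99$, with dynamics
$$x^+=(cv_1,\ 8x_3,\ 0).$$
Then $P^*=\operatorname{diag}(1,1,65)$ and $W=\operatorname{diag}(1-c^2,1)$. The gain $L^*=0$ is the center of $\Omega=\{L:\|L\|^2\le3/4\}$.

**Example 7.1 (The Projection Can Be Active).** Let $L$ have first row $\ell=\frac12(1,1,1)$ and second row zero, so that $L\in\partial\Omega$. Put $g=(1-c^2)/(1-c^2/4)$. By (6.3), $x^\top Dx=g(\ell x)^2$ whenever $x_3=0$. By (6.2), $F_L$ has first row $g(2ce_3^\top-\ell)$ and second row zero. Also $W_L=\operatorname{diag}(g,1)$.

Since $\langle F_L,L\rangle=g(c-3/4)>0$, the unprojected natural and Gauss–Newton steps leave $\Omega$ for every $\eta>0$. The policy improvement step gives $L+W_L^{-1}F_L=2c\,e_1e_3^\top$, which is outside even $\underline\Omega$. ZYB report finding no instance with an active projection, and this supplies one.

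**Example 7.2 (Convex Subsets Can Contain Traps).** Let
$$L_1=\frac12\begin{pmatrix}0&0&1\\1&c/16&0\end{pmatrix},$$
an interior point of $\Omega$. Under the gain $sL_1$, the trajectory from $e_3$ is $e_3$, then $(-cs/2,8,0)$, then $0$. For $\Sigma_0=e_3e_3^\top$ this gives
$$\delta(sL_1)=\frac{1-c^2}4s^2+\frac{c^2}{16}s^2(1-s)^2 .$$
Since $c^2>48/49$, we have $\delta(L_1/2)>\delta(L_1)>0$. These inequalities persist when a small multiple of $I$ is added to $\Sigma_0$. So on the segment from $L^*$ to $L_1$, the objective has a non-global local maximizer with $s>1/2$. Shrinking the safe set around the equilibrium can thus create a trap that $\Omega$ does not have.

## 8 Concluding Remarks

We have determined when the projection in nested policy optimization for zero-sum LQ games is guaranteed to be harmless. If the ball contains the equilibrium gain, the constrained problem has no spurious stationary point and the projected methods reach the NE, at a globally linear rate when that gain is interior. If the ball misses the gain by any fixed margin, the constrained problem is NP-hard.

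Several questions remain. Theorem 3.3 uses two maximizer inputs and inverse-polynomial relative accuracy, so it settles neither the single-input case nor constant-factor approximation. Our convergence results assume exact best responses and gradients. Since the potential $\Phi$ does not depend on the initial distribution, it is a natural starting point for a sample-based analysis.

## References

- Başar, T. and Bernhard, P. (2008). *$\mathcal H_\infty$-Optimal Control and Related Minimax Design Problems*. Birkhäuser.
- Bazanella, A. S., Gevers, M., Mišković, L. and Anderson, B. D. O. (2008). Iterative minimization of $H_2$ control performance criteria. *Automatica*, 44.
- Bhandari, J. and Russo, D. (2024). Global optimality guarantees for policy gradient methods. *Operations Research*, 72. arXiv:1906.01786.
- Blondel, V. and Tsitsiklis, J. N. (1997). NP-hardness of some linear control design problems. *SIAM J. Control Optim.*, 35.
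- Bu, J., Ratliff, L. J. and Mesbahi, M. (2019). Global convergence of policy gradient for sequential zero-sum linear quadratic dynamic games. arXiv:1911.04672.
- Cui, L., Başar, T. and Jiang, Z.-P. (2024). Robust reinforcement learning for risk-sensitive linear quadratic Gaussian control. *IEEE Trans. Automat. Control*. arXiv:2212.02072.
- Fazel, M., Ge, R., Kakade, S. and Mesbahi, M. (2018). Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*.
- Hardt, M., Ma, T. and Recht, B. (2018). Gradient descent learns linear dynamical systems. *J. Mach. Learn. Res.*, 19.
- Hua, L. K. (1963). *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains*. American Mathematical Society.
- Karimi, H., Nutini, J. and Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*.
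- Lee, D. (2026). Convergence and divergence of a single-loop policy gradient method for discrete-time $H_\infty$ state-feedback control. arXiv:2612.45609.
- Ljung, L. (1977). On positive real transfer functions and the convergence of some recursive schemes. *IEEE Trans. Automat. Control*, 22.
- Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 17.
- Pai, C.-F., Watanabe, Y., Tang, Y. and Zheng, Y. (2026). Policy optimization of mixed $\mathcal H_2/\mathcal H_\infty$ control: Benign nonconvexity and global optimality. arXiv:2603.04843.
- Wu, J., Barakat, A., Fatkhullin, I. and He, N. (2025). Learning zero-sum linear quadratic games with improved sample complexity and last-iterate convergence. *SIAM J. Control Optim.*, 63.
- Zhang, K., Hu, B. and Başar, T. (2021). Policy optimization for $\mathcal H_2$ linear control with $\mathcal H_\infty$ robustness guarantee: Implicit regularization and global convergence. *SIAM J. Control Optim.*, 59. arXiv:1910.09496.
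- Zhang, K., Yang, Z. and Başar, T. (2019). Policy optimization provably converges to Nash equilibria in zero-sum linear quadratic games. *NeurIPS*. arXiv:1906.00729.

## A Supplementary Proofs

### A.1 Proof of Lemma 2.2

Lemma 6.1 uses only (2.1). Apply it with $v=-Lx$. The resulting $u$ is a linear feedback, and
$$\|x^+\|_{P^*}^2+x^\top(Q-L^\top RL)x+\|u\|_{R^u}^2\le\|x\|_{P^*}^2 .$$
Since $Q-L^\top RL\succ0$, this feedback is stabilizing and has cost at most $\|x_0\|_{P^*}^2$. The inner problem is therefore a stabilizable LQR problem with positive definite weights. Standard LQR theory gives $K(L)$, the relation $R^uK(L)=B^\top P_LA_L$, and $0\prec P_L\preceq P^*$.

The derivative of the inner Riccati residual with respect to $P$, at $P_L$, is $Y\mapsto A_L^\top YA_L-Y$. This map is invertible, so $P_L$ is smooth by the implicit function theorem. When the Lyapunov equation for $P_L$ is differentiated, the terms in $\mathrm dK$ cancel, leaving
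$$\mathrm dP_L=A_L^\top\,\mathrm dP_L\,A_L+\mathrm dL^\top F_L+F_L^\top\mathrm dL .$$
Taking the trace against $\Sigma_L$ gives the gradient formula. ∎

### A.2 Proof of Proposition 3.4

Setting $v=-(K-K_c)x$ in the certificate shows that every $K\in\mathcal K$ is stabilizing. Let $P_K$ be its cost matrix, $\Sigma$ its state covariance, and $K^*$ the optimal gain. Define
$$L=K-K_c,\quad L^*=K^*-K_c,\quad \hat A=A-BK_c,\quad\hat C=B,\quad A_L=\hat A-BL,$$
$$D=P_K-P_{K^*},\quad W=R^u+B^\top P_{K^*}B,\quad F=B^\top P_KA_L-R^uK,$$
and again $E=L^*-L$ and $Z=WE$. The negative gradient of the cost is $2F\Sigma$.

Completion of squares gives $D=E^\top WE+A_L^\top DA_L$. The relation $WK^*=B^\top P_{K^*}A$ gives $F=Z+B^\top DA_L$. Consequently
$$\hat A^\top DA_L=A_L^\top DA_L+L^\top(F-Z)=D+L^\top F-L^{*\top}Z,$$
so (6.2) holds.

Multiply $Q_c,R_c,X$ by a common constant so that $W\preceq R_c$. This changes neither $\mathcal K$ nor the certificate. Now normalize so that $Q_c=I$ and $R_c=I$. Then (6.4) holds with $\vartheta=0$. By Lemma 6.4, $NZ$ is a feasible direction at $K$. By (6.6), the derivative of the cost along it is at most $-\operatorname{tr}(DX^{-1}D\Sigma_0)$. This is negative unless $D=0$, that is, unless $K=K^*$. ∎
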